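# Competitive Overfitting in Algorithmic Targeting

Claude

*Autonomous unpublished manuscript*

## Abstract

How many predictors does a firm use when it targets consumers against rivals? This paper studies the question in a Gaussian model where the importance of successive predictors decays as a power law, governed by an exponent $\gamma>0$. Each firm has $n$ observations and privately chooses the size of a nested regression and a cutoff for the fitted score. A monopolist uses on the order of $n^{1/(1+\gamma)}$ predictors. When two or more firms value consumers identically and hold independent data, model size in the unique symmetric equilibrium is of order $n/\log n$ in probability, for every $\gamma$. Prediction error then falls logarithmically instead of polynomially. More generally, let $\rho\ge0$ be the correlation of the firms' profit coefficients and $\omega\ge0$ that of their sampling errors, not both zero. If $\rho=1$ or $\rho$ is below an explicit bound, the probability that a firm in symmetric equilibrium picks a smaller model than the monopolist converges to $\omega/(\rho+\omega)$.

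**Keywords:** *competition, model selection, overfitting, bias-variance trade-off, targeting*

## 1 Introduction

A firm that scores consumers must decide how much of its data to let into the model. For a firm acting alone, statistics gives a familiar answer: add predictors until the bias removed equals the variance added. Iyer and Ke (2023, 2024) ask whether competition changes this answer. In a duopoly with one binary characteristic and two observations, they give conditions under which at least one competitor chooses a positive Lasso penalty although a monopolist chooses none. They conclude that competition favors simple algorithms. They leave open what happens with larger datasets, more predictors, and profitability that is correlated across firms.

This paper studies these three features together. Consumers have infinitely many characteristics, and the coefficient on the $i$-th has variance of order $i^{-1-\gamma}$. Each of $N$ firms fits a regression on the first $d$ characteristics and pays to target the consumers whose score exceeds a cutoff. A consumer reached by several firms buys from one of them at random. Firms' coefficients have correlation $\rho$, and their sampling errors have correlation $\omega$.

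The main result concerns firms that seek the same consumers using separate data ($\rho=1$, $\omega=0$). Here a single rival changes the rate at which complexity grows with data. Theorem 1 gives the following orders of magnitude, which hold in probability under the mixed equilibrium.

| | Number of predictors | Prediction error |
|---|---|---|
| Monopoly | $n^{1/(1+\gamma)}$ | $n^{-\gamma/(1+\gamma)}$ |
| Symmetric equilibrium, any fixed $N\ge2$ | $n/\log n$ | $1/\log n$ |

Competitors thus fit almost as many parameters as they have observations, however quickly the predictors lose relevance. The reason is that firms must randomize over moderately profitable consumers to avoid one another. Private sampling error can supply this randomness, whereas errors from omitted variables send firms toward the same consumers.

Theorem 2 identifies when competition does favor simplicity. Suppose $\rho+\omega>0$, and either $\rho=1$ or $\rho$ lies below an explicit bound. In symmetric equilibrium, the probability of choosing a smaller model than the monopolist tends to $\omega/(\rho+\omega)$. Within this range, simpler models are therefore the more likely outcome exactly when rivals share more of their noise than of their signal. The limit does not involve the number of firms, the targeting cost or $\gamma$. When data are independent, no firm chooses a smaller model than the monopolist, in any equilibrium and at any sample size (Proposition 3).

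## 2 Related Research

The question and the rule for splitting consumers come from Iyer and Ke (2023). Their firms have a fixed reach and treat Lasso estimates as true values. The firms here pay for each consumer reached and choose their cutoffs optimally. The results below therefore limit the scope of their conclusion without contradicting their proposition.

The closest result in the opposite direction is due to Feng et al. (2022). In a prediction contest with normal errors, they prove that players prefer variance to bias when total error is held fixed. Theorem 1 determines how much additional total error competitors accept, and finds an unbounded multiple of the monopoly error. Dasaratha et al. (2025) express the prices of competing models through the inner product of their biases and the covariance of their errors. Equation (3) below is the counterpart of their overlap measure. Jagadeesan et al. (2023) show that better representations can reduce equilibrium accuracy across users. Spiegler and Waizmann (2026) study games in which models are selected by cross-validation. To my knowledge, neither the rate $n/\log n$ nor the limit $\omega/(\rho+\omega)$ appears in this literature.

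The underlying incentives have precedents. Strategic substitutability makes shared errors especially costly (Angeletos and Pavan 2007; Hellwig and Veldkamp 2009). Competition can reward diverse outputs (Raghavan 2024), and private noise can implement a mixed strategy (Harsanyi 1973). The proof of Theorem 1 borrows the idea of a weighted energy estimate from elliptic regularity theory. It also undoes Gaussian smoothing by adding imaginary noise, a device from the measurement-error literature (Stefanski 1989).

## 3 Model Setup

There are $N$ firms. A consumer has characteristics $x=(x_1,x_2,\dots)$ with $x_i\in\{-1,1\}$. Her profitability index for firm $j$ is
$$Y_j=\sum_{i\ge1}\beta_{ji}x_i,\qquad \beta_{ji}=\sqrt\rho\,\beta_{0i}+\sqrt{1-\rho}\,\beta'_{ji},$$
where $\rho\in[0,1]$ and all $\beta_{0i},\beta'_{ji}$ are independent $\mathcal N(0,v_i)$ variables.

**Assumption 1.** *The $v_i$ are positive and nonincreasing, they sum to one, and $v_i\sim\bar v\,i^{-1-\gamma}$ for some $\bar v,\gamma>0$.*

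This assumption is maintained throughout. A sale earns $\pi(Y_j)=\max\{\alpha+Y_j,0\}$, where $\alpha$ is known. Targeting a consumer costs $c>0$. She buys from one of the firms that target her, chosen uniformly, and buys nothing if none does.

Firm $j$'s data consist of the estimates
$$\hat\beta_{ji}=\beta_{ji}+n^{-1/2}\big(\sqrt\omega\,\xi_{0i}+\sqrt{1-\omega}\,\xi_{ji}\big),\qquad i=1,\dots,n,$$
where $\omega\in[0,1]$ and the $\xi$'s are standard normal, independent of each other and of the coefficients. This is the Gaussian sequence model, the usual idealization of an orthogonal regression with $n$ observations.

Before seeing their data, firms simultaneously and privately choose a strategy $a=(d,t)$. Here $d\in\{1,\dots,n\}$ is the model size and $t\in[-\infty,\infty]$ is a cutoff. Firm $j$ targets a consumer when her score
$$s_{jd}=\frac1{A_d}\sum_{i\le d}\hat\beta_{ji}x_i,\qquad A_d=\sum_{i\le d}v_i, \tag{1}$$
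exceeds $t$. Division by $A_d$ only relabels cutoffs. Firms maximize expected profit and may randomize. The joint law of indices and scores is the same for every $x$, so it suffices to consider one consumer.

The errors $e_{jd}=s_{jd}-Y_j$ are jointly Gaussian with the indices and uncorrelated with them, hence independent of them. The variance of $e_{jd}$ is
$$\tau_d=B_d+V_d,\qquad B_d=\frac1{A_d}-1,\qquad V_d=\frac{d}{nA_d^2}. \tag{2}$$
The squared bias $B_d$ comes from omitted predictors and is strictly decreasing in $d$. The variance $V_d$ comes from sampling. For $j\ne k$,
$$\Gamma(d,d'):=\operatorname{Cov}(e_{jd},e_{kd'})=\rho\,(B_d\wedge B_{d'})+\omega\,\frac{d\wedge d'}{nA_dA_{d'}}, \tag{3}$$
where $\wedge$ denotes the minimum.

Two features of the setup deserve comment. First, complexity has no direct cost. Second, a firm that merely wants to act randomly can do so without changing its model. For $\tau\ge\tau_d$, let $(d,t,\tau)$ denote model $d$ with a cutoff drawn from $\mathcal N(t,\tau-\tau_d)$. This is equivalent to adding independent noise to the score until its error variance is $\tau$.

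Write $f$ and $\Phi$ for the standard normal density and distribution function, $\varphi_\tau$ for the $\mathcal N(0,\tau)$ density, and $*$ for convolution. Constants denoted $C$, or implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the primitives $N,\alpha,c,\rho,\omega,(v_i)$. Limits are taken as $n\to\infty$ with these fixed.

## 4 Monopoly Benchmark

The following observation holds for any number of firms.

**Lemma 1.** *Whatever the rivals do, an infinite cutoff is not optimal, and neither is a strategy $(d,t,\tau)$ with $\tau>\tau_d$.*

*Proof.* Targeting a consumer with score $s$ earns between $E[\pi(Y_j)\mid s]/N-c$ and $E[\pi(Y_j)\mid s]-c$. This is positive for high $s$ and negative for low $s$, so both infinite cutoffs can be improved upon. If $(d,t,\tau)$ with finite $t$ and $\tau>\tau_d$ were optimal, almost every cutoff would be optimal for model $d$. By continuity, so would $t=\infty$. □

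Let $d^M$ be the smallest minimizer of $\tau_d$, and let $\tau_M$ be the minimum.

**Proposition 1.** *A monopolist's optimal model sizes are the minimizers of $\tau_d$. Moreover, $d^M\sim(\bar vn)^{1/(1+\gamma)}$ and $\tau_M\asymp n^{-\gamma/(1+\gamma)}$.*

*Proof.* The monopolist earns the same from $(d,t)$ as from $(d^M,t,\tau_d)$, so Lemma 1 gives the first claim. By Assumption 1, $B_d\asymp d^{-\gamma}$ and $V_d\asymp d/n$. With $D=(\bar vn)^{1/(1+\gamma)}$ and $d/D\to\theta$,
$$\frac nD B_d\to\frac{\theta^{-\gamma}}\gamma,\qquad \frac nD V_d\to\theta, \tag{4}$$
uniformly for $\theta$ in compact subsets of $(0,\infty)$. The sum of the limits has its unique minimum at $\theta=1$ and diverges at both ends. □

The monopolist cares only about total error. For later use, note that
$$B_d\asymp d^{-\gamma},\qquad d\le n\tau_d,\qquad\text{and}\qquad \tau_d\asymp V_d\asymp d/n\ \text{ for }d\ge d^M. \tag{5}$$

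## 5 Competitive Targeting

Let $N\ge2$, and drop the firm's own subscript.

### 5.1 Targeting Decision

Let $\mathcal C$ be the information in the common variables $(\beta_{0i},\xi_{0i})_i$. The common errors $\bar e_d=E[e_d\mid\mathcal C]$ have covariance matrix $\Gamma$. Suppose every rival uses the mixed strategy $\mu$, and let $q$ be the probability, given $\mathcal C$, that a particular rival targets the consumer. Firms are independent given $\mathcal C$, so the firm's profit is
$$\Pi(a)=E\big[U\,\mathbf 1\{s_d>t\}\big],\qquad U=\pi(Y)w(q)-c,$$
where
$$w(q)=E\frac1{1+\operatorname{Bin}(N-1,q)}=\frac1N\sum_{k=0}^{N-1}(1-q)^k .$$
On $[0,1]$, $w$ falls from $1$ to $1/N$, and $1/N\le-w'\le N$.

**Proposition 2.** *A symmetric equilibrium exists. It is unique if $\rho=1$.*

*Proof.* The strategy space is compact and payoffs are continuous. The fixed-point theorem of Glicksberg (1952), applied to the best-response correspondence, gives existence.

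Let $\rho=1$, and take two symmetric equilibria. Adding their optimality conditions gives $E[(U_1-U_2)(q_1-q_2)]\ge0$. Since $w$ is strictly decreasing, $q_1=q_2$ almost surely on $\{Y>-\alpha\}$. Now $q=\sum_dF_d(Y+\bar e_d)$, where $F_d$ is the distribution function of the cutoff measure $\mu(\{d\}\times\cdot)$ convolved with the law of $e_d-\bar e_d$. The vector $(Y,\bar e_1,\dots,\bar e_n)$ is a nondegenerate Gaussian, because the $B_d$ are distinct and positive. Hence each $F_d$ is determined up to a constant, and $F_d(-\infty)=0$ by Lemma 1. Gaussian convolution is injective, so $\mu$ is determined. □

From now on $\mu$ is a symmetric equilibrium with profit $\Pi^*$. Every point of its support is a best response. Define
$$\bar q(y)=E[q\mid Y=y],\qquad \bar u(y)=E[U\mid Y=y],\qquad H(y)=\Pi^*-\int_y^\infty\bar uf .$$
The function $H$ is bounded uniformly in $n$. For a strategy $a=(d,t,\tau)$ with noisy score $s$, define its *overlap cost* by
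$$\Omega(a)=\int\psi_af,\qquad \psi_a(y)=-\operatorname{Cov}\big(U,\mathbf 1\{s>t\}\mid Y=y\big).$$
A pure strategy is the case $\tau=\tau_d$. Since $\Pr(s>t\mid Y=y)=\Phi((y-t)/\sqrt\tau)$, the equilibrium conditions read
$$\Pi^*-\Pi(d,t,\tau)=(H*\varphi_\tau)(t)+\Omega(d,t,\tau)\ \ge\ 0, \tag{6}$$
with equality on the support of $\mu$.

For the rest of this subsection let $\rho=1$. Put $y_0=c-\alpha$ and $y_1=Nc-\alpha$. Consumers in $I=[y_0,y_1]$ are *contested*: they cover the targeting cost of one firm but leave no profit if all $N$ firms target them. Fully informed firms would, in symmetric equilibrium, target with probability $q_0(Y)$. Here $q_0=0$ below $I$, $q_0=1$ above $I$, and $\pi(y)w(q_0(y))=c$ on $I$.

The function $q_0$ is a Lipschitz distribution function. Its density $p_0$ is positive on $I$, and its restriction to $I$ extends analytically to a complex neighborhood of $I$. The margin $U_0=\pi(Y)w(q_0(Y))-c$ is negative below $I$, zero on $I$ and positive above $I$. Thus $U_0(q-q_0)\le0$, and
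$$-U\,(q-q_0)\ \ge\ \pi(Y)(q-q_0)^2/N. \tag{7}$$

Set
$$L=\log n,\qquad \eta=\tau_M^{1/24},\qquad z(y)=\frac{(y-y_0)(y_1-y)}{y_1-y_0},\qquad \zeta=\sqrt{z^2+\eta^2}.$$
The number $\eta$ has the order of a negative power of $n$. On $I$, $z$ lies between half the distance and the full distance to the nearest endpoint, and $|z'|\le1$.

**Lemma 2.** *Let $\rho=1$ and let $n$ be large.*

*(a) $\sup|\bar q-q_0|\lesssim\eta^4$.*

*(b) Every $(d,t)$ in the support of $\mu$ has $\operatorname{dist}(t,I)\le2\eta$ and $\tau_dL\lesssim\zeta(t)^2$.*

*(c) $H(y)>0$ whenever $\operatorname{dist}(y,I)\ge\eta$.*

*Proof.* Model $d^M$ with a cutoff drawn from $q_0$ earns $E[Uq_0(Y+e_{d^M})]$. Therefore $\Pi^*=E[Uq]\ge E[Uq_0(Y)]-C\eta^{12}$. By (7) and the Cauchy–Schwarz inequality,
$$E[\pi(q-q_0)^2]\lesssim\eta^{12},\qquad E|U-U_0|\lesssim\eta^6,\qquad \Pi^*\ge E[U_0^+]-C\eta^6 .$$

(a) The function $\bar q$ is nondecreasing with values in $[0,1]$, and $q_0$ is Lipschitz. A gap of size $h$ between them therefore forces a gap of at least $h/2$ on a subinterval of $I$ of length $\gtrsim h$. Hence $h^3\lesssim\eta^{12}$.

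(b) A strategy in the support satisfies $E[U_0^+]-E[U_0\mathbf 1\{s_d>t\}]\lesssim\eta^6$, and the integrand on the left is nonnegative. Restricting it to $Y\in[y_0-2\eta,y_0-\eta]$ gives
$$\eta^2\,\Phi\big((y_0-2\eta-t)/\sqrt{\tau_d}\big)\lesssim\eta^6 .$$
So $t-y_0+2\eta\gtrsim\sqrt{\tau_dL}$. In the same way, $y_1-t+2\eta\gtrsim\sqrt{\tau_dL}$. Both claims follow.

(c) For such $y$, $H(y)\ge E[U_0^+]-E[U_0\mathbf 1\{Y>y\}]-C\eta^6\ge\eta^2/C-C\eta^6>0$. □

### 5.2 Model Selection

With independent data, the direction of the competitive effect can be found without asymptotics.

**Proposition 3.** *Let $\omega=0$. For every $n$, every $\rho\in[0,1]$ and any strategies of the rivals, each best response has $d\ge d^M$. If also $\rho=0$, each best response minimizes $\tau_d$.*

*Proof.* Let $d<d^M$, and replace $(d,t)$ by $(d^M,t,\tau_d)$. Condition on the indices and on the rivals' pure strategies. The means and variances of the scores are unchanged. By (3), the covariance of the firm's score $s$ with each rival's score $s_k$ weakly falls. The firm's share of the consumer is
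$$\int_0^1\mathbf 1\{s>t\}\prod_k\big(u+(1-u)\mathbf 1\{s_k\le t_k\}\big)\,du,$$
a nonnegative combination of indicators of lower orthants for $(-s,(s_k)_k)$. Gaussian lower-orthant probabilities are nondecreasing in the covariances when means and variances are fixed (Slepian 1962). So revenue weakly rises, while cost is unchanged.

The replacement is not optimal, by Lemma 1, and hence neither is $(d,t)$. If $\rho=0$, the covariances vanish and the argument applies to every $d$ with $\tau_d>\tau_M$. □

To measure the overlap cost I use the Gaussian covariance identity (see Houdré et al. 1998). Let $X$ be a centered Gaussian vector with covariance $\Sigma$, let $\tilde X$ be an independent copy, and put $X^u=uX+\sqrt{1-u^2}\tilde X$. For $C^1$ functions $F,G$ with bounded gradients,
$$\operatorname{Cov}(F(X),G(X))=\int_0^1E\big[\nabla F(X)^\top\Sigma\,\nabla G(X^u)\big]\,du. \tag{8}$$

For $2\tau_M\le\tau\le1$, let $d(\tau)$ be the largest model with $\tau_{d(\tau)}\le\tau/2$, and put $\tilde\Omega(t,\tau)=\Omega(d(\tau),t,\tau)$. Since $\tau_n\ge1$, we have $d^M\le d(\tau)<n$ and $\tau_{d(\tau)+1}>\tau/2$. By (5), $B_{d(\tau)}\lesssim(n\tau)^{-\gamma}$.

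**Lemma 3.** *Let $\rho=1$, $\omega=0$, and let $n$ be large.*

*(a) Every $a=(d,t,\tau)$ satisfies $0\le\psi_a(y)\le\pi(y)\Phi(-|y-t|/\sqrt\tau)$.*

*(b) If $a=(d,t)$ is in the support of $\mu$ and $\tau_d\ge2\tau_M$, then $\tilde\Omega(t,\tau_d)\lesssim\Omega(a)$.*

*(c) If $t\in I$ and $\eta^3\le\tau\le1$, then $\tilde\Omega(t,\tau)\lesssim(n\tau)^{-\gamma}$. If $a$ is in the support and $\tau_d\ge\eta^3$, then $\Omega(a)\lesssim(n\tau_d)^{-\gamma}$.*

*(d) If $\mathcal A$ is a measurable set of strategies with $d\le d_0$, then $\int_{\mathcal A}\Omega\,d\mu\gtrsim d_0^{-\gamma}\mu(\mathcal A)^2$.*

*Proof.* Write $a'=(d',t')$ for a rival's strategy and $\tau'=\tau_{d'}$. Given $Y=y$ and $\mathcal C$, the firm targets with probability $\Phi((y+\bar e_d-t)/\sqrt{\tau-B_d})$, and
$$q=\int\Phi\big((y+\bar e_{d'}-t')/\sqrt{V_{d'}}\big)\,\mu(da').$$
Apply (8) to $(\bar e_1,\dots,\bar e_n)$ and use $-w'\asymp1$. This gives
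$$\psi_a(y)\asymp\pi(y)\int\!\!\int_0^{B_d\wedge B_{d'}}k_u(t-y,t'-y)\,du\,\mu(da'),$$
where $k_u$ is the centered bivariate normal density with variances $\tau,\tau'$ and covariance $u$. Hence $\psi_a\ge0$. The upper bound in (a) holds because, given $Y=y$, $U$ lies in an interval of length $\pi(y)$.

As a function of $y$, $k_u(t-y,t'-y)$ equals $\varphi_{\tau+\tau'-2u}(t-t')$ times a normal density with mean between $t$ and $t'$ and variance at most $\tau$. The function $\pi f$ is nonnegative, bounded, and bounded away from zero near $I$. So, by Lemma 2(b), whenever $\operatorname{dist}(t,I)\le2\eta$ and $\tau\le1$,
$$\Omega(d,t,\tau)\asymp\int\!\!\int_0^{B_d\wedge B_{d'}}\varphi_{\tau+\tau'-2u}(t-t')\,du\,\mu(da'). \tag{9}$$
By Proposition 3 and (5), $\tau'-B_{d'}\asymp\tau'$ on the support. Also $\tau-B_{d(\tau)}\ge\tau/2$. Thus $\tau+\tau'-2u\asymp\tau+\tau'$ in each use of (9) below. Note that $\varphi_v\le\sqrt{v'/v}\,\varphi_{v'}$ for $v\le v'$.

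(b) By (5), $B_{d(\tau_d)}\le\Lambda B_d$ for a constant $\Lambda\ge1$. In formula (9) for $\tilde\Omega$, bound $\varphi_{\tau+\tau'-2u}$ by a constant times $\varphi_{\tau+\tau'-2u/\Lambda}$, and substitute $u=\Lambda u'$. The new upper limit is at most $B_d\wedge B_{d'}$.

(c) In both cases (9) is at most a constant times
$$(n\tau)^{-\gamma}\int\varphi_{\tau+\tau'}(t-t')\,\mu(da')=(n\tau)^{-\gamma}(\bar q'*\varphi_\tau)(t).$$
By Lemma 2(a), $\bar q'*\varphi_\tau=p_0*\varphi_\tau+(\bar q-q_0)*\varphi_\tau'\lesssim1+\eta^4/\sqrt\tau\lesssim1$.

(d) We may take $d_0\in\{1,\dots,n\}$. Restrict the rival in (9) to $\mathcal A$ and integrate over $a\in\mathcal A$. Then
$$\int_{\mathcal A}\Omega\,d\mu\gtrsim\int_0^{B_{d_0}}\!\!\int m_u(y)^2\,dy\,du,\qquad m_u(y)=\int_{\mathcal A}\varphi_{\tau_d-u}(y-t)\,\mu(da).$$
By Lemma 2(b), $m_u$ has mass at least $\mu(\mathcal A)/2$ on a fixed bounded interval. The Cauchy–Schwarz inequality gives $\int m_u^2\gtrsim\mu(\mathcal A)^2$. □

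### 5.3 Main Result

**Theorem 1.** *Let $N\ge2$, $\rho=1$ and $\omega=0$. There are constants $C,\kappa>0$ such that, for all large $n$, the unique symmetric equilibrium satisfies*
$$\mu\Big(d\le C\frac n{\log n}\Big)=1\qquad\text{and}\qquad\mu\Big(d\le\theta\frac n{\log n}\Big)\le C\theta^\kappa\quad\text{for all }\theta\in(0,1).$$

The upper bound follows from Lemma 2(b) and (5). The lower bound is harder, because cutoffs near the ends of $I$ must be paired with accurate, and hence comparatively biased, models. The proof separates these cutoffs from the rest by using a weight that nearly vanishes at the ends. The next lemma controls the error that the weight introduces.

Put $r(\tau)=2\sqrt{\gamma\tau L}$, so that $\varphi_\tau$ has mass at most $2n^{-2\gamma}$ outside $[-r,r]$. Define
$$S(t,\tau)=\big(|H*\varphi_{\tau/2}|*\varphi_{\tau/2}\big)(t).$$

**Lemma 4.** *In the setting of Lemma 3, let $2\tau_M\le\tau\le1$ and $r=r(\tau)$. Then*
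$$|(H*\varphi_\tau)(t)|\le S(t,\tau)\le(H*\varphi_\tau)(t)+2\tilde\Omega(t,\tau). \tag{10}$$
*If $M$ is analytic with $|M|\le\Delta$ on the closed complex disc of radius $2r$ about $t$, then*
$$\Big|\int_{t-r}^{t+r}H(y)M(y)\varphi_\tau(y-t)\,dy\Big|\le\Delta\,S(t,\tau)+C\Delta n^{-\gamma}. \tag{11}$$

*Proof.* The first inequality in (10) is immediate. By (6) and $\Omega\ge0$,
$$|H*\varphi_{\tau/2}|\le H*\varphi_{\tau/2}+2\,\Omega(d(\tau),\cdot,\tau/2).$$
Convolving with $\varphi_{\tau/2}$ gives the second.

For (11), translate so that $t=0$ and set $M=0$ outside the disc. Let $Z,Z'$ be standard normal and $X,X'$ be $\mathcal N(0,\tau/2)$, all independent. Define $\tilde M(x)=E\,M(2x+i\sqrt\tau Z)$. Since $|\tilde M|\le\Delta$,
$$\big|E[H(X+X')\tilde M(X)]\big|\le\Delta S(0,\tau).$$
Given $X+X'=y$, the variable $2X$ is $\mathcal N(y,\tau)$. Therefore
$$E[\tilde M(X)\mid X+X'=y]=E\,M\big(y+\sqrt\tau(Z'+iZ)\big).$$
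The variable $\sqrt\tau(Z'+iZ)$ is rotation invariant, and its modulus exceeds $r$ with probability $n^{-2\gamma}$. By the mean value property, the right side is within $2\Delta n^{-2\gamma}$ of $M(y)$ for $|y|\le r$. The event $|X+X'|>r$ has probability at most $2n^{-2\gamma}$, and $H$ is bounded. □

*Proof of Theorem 1.* Let $m=\lceil12(1+\gamma)\rceil$ and define the polynomial weight
$$\chi=(z^2+\eta^2)^m=\zeta^{2m}.$$
Then $m\ge\gamma$ and $\eta^{2m}\lesssim n^{-\gamma}$. Put
$$\mathcal W=\int\chi(t)\,\Omega(a)\,\mu(da),\qquad \mathcal E=-E\big[\chi(Y)\,U\,(q-q_0(Y))\big].$$
The aim is to show $\mathcal W\lesssim(L/n)^\gamma$. Fix a small $\varepsilon>0$, and take $n$ large given $\varepsilon$. Only constants written $C_\varepsilon$ depend on $\varepsilon$.

Three elementary facts will be used repeatedly. First, with $r=r(\tau)$ and $|y-t|\le r$,
$$|H(y)-(H*\varphi_\tau)(t)|\le\int_{t-r}^{t+r}|H'|+Cn^{-\gamma}. \tag{12}$$
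Second, for $\operatorname{dist}(t,I)\le1$ and complex $y$ with $|y-t|\lesssim\zeta(t)$,
$$|\chi(y)/\chi(t)-1|\lesssim|y-t|/\zeta(t), \tag{13}$$
because $|z(y)^2-z(t)^2|\lesssim|y-t|\,\zeta(t)$. Third, in each integral below against $\varphi_\tau(y-t)$ or $\psi_a(y)f(y)$, the region $|y-t|>r(\tau)$ contributes $O(n^{-\gamma})$. This follows from the Cauchy–Schwarz inequality in the first case and from Lemma 3(a) in the second.

*Step 1: An identity.* By (7), $\mathcal E\gtrsim E[\chi\pi(q-q_0)^2]$. On $I$ we have $|H'(y)|\lesssim E[|q-q_0|\mid Y=y]$. For all $y$,
$$\int\psi_a(y)\,\mu(da)=-\operatorname{Cov}(U,q\mid Y=y)\lesssim\pi(y)\operatorname{Var}(q\mid Y=y).$$
Hence
$$\int_I\chi(\bar q-q_0)^2+\int_I\chi H'^2+\int\!\!\int\chi\psi_af\,dy\,\mu(da)\lesssim\mathcal E. \tag{14}$$

Conditioning on $Y$ gives $\mathcal E=-\int\chi H'(\bar q-q_0)+\iint\chi\psi_af\,dy\,\mu(da)$. Integrate the first term by parts, using $\bar q'(y)=\int\varphi_{\tau_d}(y-t)\,\mu(da)$. There are no boundary terms, since $\bar q-q_0$ has Gaussian tails. Then subtract $\chi(t)$ times the equality in (6) for each $a$ in the support. The result is
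$$\mathcal E=\int T(a)\,\mu(da)-\int_I\chi Hp_0+\int\chi'H(\bar q-q_0), \tag{15}$$
where
$$T(a)=\int\big(\chi(y)-\chi(t)\big)\big[H(y)\varphi_{\tau_d}(y-t)+\psi_a(y)f(y)\big]\,dy.$$

*Step 2: $\mathcal W$ is controlled by $\mathcal E$.* Call a strategy in the support *narrow* if $r(\tau_d)\le\varepsilon\zeta(t)$, and *wide* otherwise. A wide strategy has $\tau_d\ge\varepsilon^2\zeta(t)^2/(4\gamma L)\ge\eta^3$. Lemma 3(c) and $m\ge\gamma$ then give
$$\chi(t)\Omega(a)\le C_\varepsilon(L/n)^\gamma. \tag{16}$$
For a narrow strategy, (13) gives $\chi(t)\Omega(a)\le2\int\chi\psi_af+Cn^{-\gamma}$. By (14),
$$\mathcal W\le C\mathcal E+C_\varepsilon(L/n)^\gamma. \tag{17}$$

*Step 3: The first term of (15).* Let $a$ be in the support and write $r=r(\tau_d)$. By Lemma 2(b), $r\lesssim\zeta(t)$.

Suppose first that $\tau_d\ge2\tau_M$. Since $(H*\varphi_{\tau_d})(t)=-\Omega(a)\le0$, (10) and Lemma 3(b) give $S(t,\tau_d)\lesssim\Omega(a)$. Apply (11) with $M=\chi-\chi(t)$, and use (13) for both parts of $T(a)$:
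$$|T(a)|\lesssim\frac r{\zeta(t)}\,\chi(t)\Omega(a)+n^{-\gamma}.$$
The ratio $r/\zeta(t)$ is at most $\varepsilon$ for narrow strategies, and (16) applies to wide ones. Their total contribution is at most $C\varepsilon\mathcal W+C_\varepsilon(L/n)^\gamma$.

Now let $\mathcal F$ be the set of strategies in the support with $\tau_d<2\tau_M$. On $\mathcal F$, $r\le\bar r:=r(2\tau_M)\asymp\eta^{12}\sqrt L$. If $z(t)<\eta$, then $\zeta(t)\lesssim\eta$, and so $|T(a)|\lesssim n^{-\gamma}$. Otherwise $[t-r,t+r]\subset I$, and (13), (14) and the Cauchy–Schwarz inequality give
$$\chi(t)^{1/2}\int_{t-r}^{t+r}|H'|\lesssim\sqrt{\bar r\mathcal E}.$$
By (6) and (12),
$$|T(a)|\lesssim\frac{\bar r}\eta\Big[\chi(t)\Omega(a)+\chi(t)^{1/2}\sqrt{\bar r\mathcal E}\Big]+n^{-\gamma}.$$

Strategies in $\mathcal F$ have $d\le2n\tau_M$, and $(n\tau_M)^{-\gamma}\asymp\tau_M$. Lemma 3(d) therefore yields
$$\delta^m\,\mu\big(\mathcal F\cap\{\delta\le\zeta(t)<2\delta\}\big)\lesssim\sqrt{\mathcal W/\tau_M}.$$
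Summing over the $O(L)$ relevant dyadic values of $\delta$ gives $\int_{\mathcal F}\chi^{1/2}d\mu\lesssim L\eta^{-12}\sqrt{\mathcal W}$. The contribution of $\mathcal F$ is thus at most a constant times
$$\eta^{11}\sqrt L\,\mathcal W+\eta^5L^{7/4}\sqrt{\mathcal E\mathcal W}+n^{-\gamma}.$$
For large $n$, the two cases combine to give
$$\int|T|\,d\mu\le C\varepsilon(\mathcal E+\mathcal W)+C_\varepsilon(L/n)^\gamma. \tag{18}$$

*Step 4: The second term of (15).* For $t$ in the interior of $I$, put $\tau(t)=\varepsilon^2z(t)^2/(4\gamma L)$, so that $r(\tau(t))=\varepsilon z(t)$. Integrating $-\partial_t\Phi\big((y-t)/\sqrt{\tau(t)}\big)$ over $t\in I$ shows that, for $y$ in the interior of $I$,
$$\int_I\Big(1+(y-t)\frac{z'(t)}{z(t)}\Big)\varphi_{\tau(t)}(y-t)\,dt=1.$$
Since $\sqrt{\tau(t)}/z(t)$ is bounded, Fubini's theorem applies and gives
$$\int_I\chi Hp_0=\int_I\Big[\int_IH(y)M_t(y)\varphi_{\tau(t)}(y-t)\,dy\Big]dt,$$
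where
$$M_t(y)=\chi(y)p_0(y)\Big(1+(y-t)\frac{z'(t)}{z(t)}\Big).$$

If $z(t)<\eta$, the bracket is $O(n^{-\gamma})$. Let $I_\eta=\{t:z(t)\ge\eta\}$. For $t\in I_\eta$ we have $\tau(t)\ge\eta^3\ge2\tau_M$. Moreover, for small $\varepsilon$, $M_t$ is analytic on the disc of radius $2\varepsilon z(t)$ about $t$ and satisfies $|M_t-M_t(t)|\le M_t(t)/2$ there. Write $S(t)=S(t,\tau(t))$. By (11) and then (10), the bracket is at least
$$M_t(t)\big[(H*\varphi_{\tau(t)})(t)-\tfrac12S(t)\big]-Cn^{-\gamma}\ \ge\ M_t(t)\big[\tfrac12S(t)-2\tilde\Omega(t,\tau(t))\big]-Cn^{-\gamma}.$$
Here $M_t(t)\asymp\chi(t)$, and $\chi(t)\tilde\Omega(t,\tau(t))\le C_\varepsilon(L/n)^\gamma$ by Lemma 3(c). Therefore
$$\int_I\chi Hp_0\ \ge\ \frac1C\int_{I_\eta}\chi S-C_\varepsilon(L/n)^\gamma. \tag{19}$$

*Step 5: The third term of (15).* Below $I$ we have $\chi'<0\le\bar q-q_0$, and above $I$ both signs are reversed. By Lemma 2(c), the integrand is nonpositive at distance at least $\eta$ from $I$. Points within $2\eta$ of an endpoint contribute $O(\eta^{2m})$.

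On $I_\eta$ we have $|\chi'|\lesssim\chi/z$. By (10) and (12),
$$|H(t)|\le S(t)+J(t)+Cn^{-\gamma},\qquad J(t)=\int_{|y-t|\le\varepsilon z(t)}|H'(y)|\,dy.$$
When $|y-t|\le\varepsilon z(t)$, both $z$ and $\chi$ are comparable at $y$ and $t$. For a given $y$, such $t$ form a set of length $\lesssim\varepsilon z(y)$. The Cauchy–Schwarz inequality and Fubini's theorem give
$$\int_{I_\eta}\chi J^2/z^2\lesssim\varepsilon^2\int_I\chi H'^2.$$
Use Lemma 2(a) for the term in $S$, and use the Cauchy–Schwarz inequality with (14) for the term in $J$. This gives
$$\int\chi'H(\bar q-q_0)\le C\eta^3\int_{I_\eta}\chi S+C\varepsilon\mathcal E+Cn^{-\gamma}. \tag{20}$$

*Step 6: Conclusion.* Insert (18)–(20) into (15). For large $n$, the terms in $S$ have a nonpositive sum. With (17), we obtain $\mathcal E\le C\varepsilon\mathcal E+C_\varepsilon(L/n)^\gamma$. Choose $\varepsilon$ so that $C\varepsilon\le1/2$. Since $\mathcal E$ is finite, (17) gives
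$$\mathcal W\lesssim(L/n)^\gamma.$$

Apply Lemma 3(d) to the set $\{d\le\theta n/L,\ \zeta(t)\ge\delta\}$. Its measure is $\lesssim\theta^{\gamma/2}\delta^{-m}$.

It remains to bound $\mu(\zeta(t)<\delta)$. This set is empty if $\delta\le\eta$. Otherwise its cutoffs lie within $2\delta$ of an endpoint of $I$. Since $\mu(t\le y)\le2\bar q(y)$ and $\mu(t\ge y)\le2(1-\bar q(y))$, Lemma 2(a) shows that its measure is $\lesssim\delta$. Taking $\delta=\theta^\kappa$ with $\kappa=\gamma/(2m+2)$ completes the proof. □

The best prediction of $Y$ from the score $s_d$ has mean squared error $\tau_d/(1+\tau_d)$. Theorem 1, (5) and Proposition 1 therefore imply the following.

**Corollary 1.** *In the equilibrium of Theorem 1, a firm's prediction error is of exact order $1/\log n$ in probability. A monopolist attains this order with about $(\log n)^{1+1/\gamma}$ observations.*

The intuition for the rate is as follows. Among contested consumers, a firm is nearly indifferent about whom it targets, so private error costs it almost nothing. Bias is costly because it is shared with rivals. Firms therefore keep adding predictors until their errors begin to misclassify consumers outside the contested range. The probability of such a mistake is roughly $e^{-\mathrm{const}/\tau}$. It becomes comparable to the polynomially small bias when $\tau$ is of order $1/\log n$, whatever the value of $\gamma$.

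### 5.4 Shared Data

When sampling errors are correlated, variance also creates overlap. The next result weighs the two sources of overlap against each other.

**Theorem 2.** *Let $N\ge2$ and $\rho+\omega>0$. Suppose that $\rho=1$ or $\rho<1/(1+N^4c^2)$. Along any sequence of symmetric equilibria,*
$$\mu(d<d^M)\to\frac\omega{\rho+\omega},\qquad \mu(d>d^M)\to\frac\rho{\rho+\omega}.$$
*If $\rho=1$ and $\omega>0$, then for every $\theta>0$,*
$$\mu(d>\theta d^M)\to\frac1{1+\omega\theta^{1+\gamma}}. \tag{21}$$

*Proof.* The case $\rho=1$, $\omega=0$ follows from Theorem 1. Two cases remain.

**(i) $\rho=1$ and $\omega>0$.** It suffices to prove (21), whose limit is continuous in $\theta$. The method is to construct a strategy $\nu$ and show that the equilibrium is close to it.

Put $g_i=nv_i/(nv_i+\omega)$ for $i\le n$, $g_{n+1}=0$, and $\bar A=\sum_{i\le n}g_iv_i$, which tends to one. Let $\nu$ choose model $d$ with probability $A_d(g_d-g_{d+1})/\bar A$ and draw an independent cutoff from $q_0$. These probabilities are nonnegative and sum to one.

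The $\nu$-average of the scores is the ridge-type score $\bar A^{-1}\sum_ig_i\hat\beta_ix_i$. Let $\bar e=\int\bar e_d\,d\nu$ be its common error. Since $g_i(v_i+\omega/n)=v_i$,
$$\operatorname{Cov}(\bar e,e_d)=1/\bar A-1=\operatorname{Var}\bar e\qquad\text{for every }d\le n. \tag{22}$$

We have $\nu(d\ge i)\le g_i/\bar A$, $\nu(d<i)\le(1-g_i)/\bar A$, and $nv_i\asymp(d^M/i)^{1+\gamma}$. So, under $\nu$, the ratio $\theta=d/d^M$ and its reciprocal have bounded moments of every order below $1+\gamma$. As $\tau_d\lesssim\tau_M(\theta+\theta^{-\gamma})$, there is $p\in(1,3/2]$ with $\int\tau_d^p\,d\nu\lesssim\tau_M^p$. Because $\tau_d$ is bounded,
$$\operatorname{Var}\bar e\le\int\tau_d\,d\nu\lesssim\tau_M,\qquad\int\tau_d^{3/2}d\nu=o(\tau_M). \tag{23}$$

Let $q_\nu=\int E[q_0(Y+e_d)\mid\mathcal C]\,d\nu$, $\bar q_\nu(y)=E[q_\nu\mid Y=y]$ and $U_\nu=\pi(Y)w(q_\nu)-c$. With $p_0=0$ outside $I$,
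$$|q_0(Y+e_d)-q_0(Y)-p_0(Y)e_d|\lesssim e_d^2+|e_d|\,\mathbf 1\big\{\operatorname{dist}(Y,\{y_0,y_1\})\le|e_d|\big\}.$$
The right side is $\lesssim\tau_d^{3/4}$ in the norm $(E[\pi(Y)(\cdot)^2])^{1/2}$. Also $E[\pi(q_\nu-q_0)^4]\lesssim(\int\sqrt{\tau_d}\,d\nu)^4$. Expanding $w$, and using Minkowski's inequality with (23), gives
$$U_\nu=U_0-k(Y)\bar e+\pi(Y)R,\qquad k=\pi|w'(q_0)|p_0,\qquad E[\pi R^2]\lesssim\tau_M^{3/2}.$$

Put $X=q-q_\nu$. Equilibrium requires $E[UX]\ge0$, so
$$\tfrac1NE[\pi X^2]\le E[(U_\nu-U)X]\le E[U_0X]-E[k(Y)\bar eX]+E[\pi RX].$$
The three terms on the right are bounded as follows.

- Since $U_0(q-q_0)\le0$ and $|U_0|\le\operatorname{dist}(Y,I)$, the first is at most $E|U_0(q_\nu-q_0)|\lesssim\int\tau_d^{3/2}d\nu=o(\tau_M)$.
- By Gaussian integration by parts and (22), $E[k(Y)\bar eX]=\operatorname{Var}\bar e\int kf\,d(\bar q-\bar q_\nu)$. This is $o(\tau_M)$, because $kf$ has bounded variation and both $\bar q$ and $\bar q_\nu$ converge uniformly to $q_0$.
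- The third is at most $C\tau_M^{3/4}(E[\pi X^2])^{1/2}$.

Hence $E[\pi X^2]=o(\tau_M)$.

Let $I'$ be the $c/2$-neighborhood of $I$, on which $\pi\ge c/2$. The variables $Z_i=\xi_{0i}x_i\mathbf 1_{I'}(Y)/f(Y)$ are orthogonal, with a common norm that does not depend on $n$. Gaussian integration by parts gives
$$E[Z_i\mathbf 1\{s_d>t\}]=\sqrt{\omega/n}\;\mathbf 1\{d\ge i\}\,h(a),\qquad h(a)=(\mathbf 1_{I'}*\varphi_{\tau_d})(t)/A_d.$$
By Bessel's inequality,
$$\sum_{i\le n}\Big(\int_{d\ge i}h\,d(\mu-\nu)\Big)^2=o(n\tau_M)=o(d^M).$$
By Lemma 2(b) and (23), the integral equals $\mu(d\ge i)-g_i+o(1)$, uniformly for $i/d^M$ in compact subsets of $(0,\infty)$. Also $g_i\to1/(1+\omega\theta^{1+\gamma})$ when $i/d^M\to\theta$. So (21) holds in mean square on compact intervals. The left side is monotone in $\theta$ and the limit is continuous, so it holds pointwise.

**(ii) $\rho<1/(1+N^4c^2)$.** Let $Y_0=\sum_i\beta_{0i}x_i$. Given $Y=y$, it is $\mathcal N(\sqrt\rho\,y,1-\rho)$. Hence $W(y)=E[w(q)\mid Y=y]$ is a Gaussian smoothing of a function with values in $[1/N,1]$. Its derivatives are bounded uniformly in $n$, and $|W'|\le\sqrt{\rho/(1-\rho)}$.

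The function $\bar u=\pi W-c$ is negative below $I$ and positive above $I$. On $I$,
$$\bar u'\ge\frac1N-Nc\sqrt{\frac\rho{1-\rho}}>0.$$
So $\bar u$ has a single zero $t_n\in I$, and for some $b_n\asymp1$,
$$H(y)-H(t_n)=b_n(y-t_n)^2+O(|y-t_n|^3),\qquad H(y)-H(t_n)\gtrsim(y-t_n)^2\wedge1. \tag{24}$$

Next, $q=\int\Phi\big((\sqrt\rho Y_0+\bar e_{d'}-t')/\sigma_{d'}\big)\mu(da')$, where $\sigma_{d'}^2=1-\rho+\tau_{d'}-\Gamma(d',d')$. Condition on $Y_0$, and apply (8) to $w(q)$ and $E[\pi(Y)\mathbf 1\{Y+e_d>t\}\mid Y_0,e_d]$. This gives
$$\Omega(a)=\int\Gamma(d,d')K(a,a')\,\mu(da'),$$
where
$$K(a,a')=\int_0^1E\Big[|w'(q)|\,\varphi_{\sigma_{d'}^2}(\sqrt\rho Y_0+\bar e_{d'}-t')\,\pi(t-e_d^u)\,\varphi_{1-\rho}(t-e_d^u-\sqrt\rho Y_0)\Big]du.$$
Thus $\Omega\ge0$, and $K\lesssim1$ for bounded $t$. Since $\Gamma(d,d')\lesssim\tau_d$, we have $\Omega(d^M,t_n)\lesssim\tau_M$.

Compare any strategy in the support with $(d^M,t_n)$, using (6) and (24). It follows that $(t-t_n)^2+\tau_d\lesssim\tau_M$. In particular, $\theta=d/d^M$ stays in a compact subset of $(0,\infty)$.

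From any subsequence, extract a further one along which $t_n$ converges, $b_n\to b>0$, and the law of $\theta$ converges to a distribution function $F$. By dominated convergence, $K$ tends to a constant $K_*>0$, uniformly over pairs of strategies with $(t-t_n)^2+\tau_d=O(\tau_M)$. Subtract $H(t_n)$ from (6), multiply by $n/d^M$, and use (3), (4) and (24). Comparing with the deviations $(d,t_n)$ shows that each point in the support of $F$ minimizes, over $(0,\infty)$,
$$\ell(\theta)=b\Big(\frac{\theta^{-\gamma}}\gamma+\theta\Big)+K_*\int\Big[\rho\,\frac{\max\{\theta,\theta'\}^{-\gamma}}\gamma+\omega\,(\theta\wedge\theta')\Big]dF(\theta').$$

At an atom of $F$, the derivative $\ell'$ would jump downward, which is impossible at a minimum. So $F$ is continuous, and on its support
$$0=\ell'(\theta)=b(1-\theta^{-1-\gamma})+K_*\big[\omega(1-F(\theta))-\rho\,\theta^{-1-\gamma}F(\theta)\big].$$
Suppose $\omega(1-F(1))>\rho F(1)$. Then $F(1)<1$. At the smallest support point $\theta\ge1$ we have $F(\theta)=F(1)$, and so $\ell'(\theta)>0$, a contradiction. The reverse inequality likewise gives $\ell'<0$ at the largest support point $\theta\le1$. Hence $F(1)=\omega/(\rho+\omega)$ for every subsequential limit, and continuity of $F$ gives both claims. □

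The formula reflects a balance at the monopolist's last predictor, whose signal variance and sampling variance are asymptotically equal. Including it removes an error shared, at rate $\rho$, with the rivals who omit it. It also adds an error shared, at rate $\omega$, with the rivals who include it. The two effects cancel when a fraction $\omega/(\rho+\omega)$ of rivals omit it.

## 6 Summary and Discussion

In this model, the effect of competition on complexity depends on what the firms have in common. If they share neither profitability nor data, competition leaves the choice of model unchanged. If their profitability is independent but their sampling errors are correlated, symmetric competitors choose smaller models with probability tending to one. This agrees in direction with Iyer and Ke (2023), although the mechanism differs. If they value consumers identically and hold separate data, symmetric competitors typically use on the order of $n/\log n$ predictors. In that market, poor out-of-sample accuracy is consistent with profit maximization.

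The results have several limits. They concern nested regressions, Gaussian coefficients and noise, cutoff policies, and costless computation. Theorems 1 and 2 concern symmetric equilibria, and only Proposition 3 restricts model size in asymmetric ones. The rate in Theorem 1 is proved for $\rho=1$ and $\omega=0$ exactly. Indeed, (21) shows that any fixed positive $\omega$ returns typical model size to the monopoly order. Finally, Theorem 2 leaves open the range $1/(1+N^4c^2)\le\rho<1$, where the argument no longer ensures that equilibrium cutoffs concentrate at a single point.
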